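\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb,parskip}
\usepackage[numbers]{natbib}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}_\sigma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cofN}{\operatorname{cof}(\mathcal{N})}
\newcommand{\addN}{\operatorname{add}(\mathcal{N})}
\newcommand{\cont}{\mathfrak{c}}

\title{Counting the Kernels of Neural Networks through Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
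\noindent Barron spaces, and more generally integral Reproducing Kernel Banach spaces (RKBS), are unions of Reproducing Kernel Hilbert spaces (RKHS), one for each distribution of the weights. We determine how many members of this union are needed. There are three cases: one in finite dimension, continuum many if the space is non-separable, and otherwise exactly $\cofN$, the cofinality of the ideal of Lebesgue null sets. For networks with at least two inputs, $\cofN$ is a lower bound for every non-affine activation function, even if arbitrary RKHSs are allowed, and every smooth one attains it. Hence, whether the Barron space of $\tanh$ is a union of fewer than continuum many RKHSs is independent of ZFC. With one input, in contrast, there is a smooth activation function whose Barron space is itself an RKHS. Finally, in every $n$-dimensional integral RKBS, matching the norm up to a factor $R<\sqrt n$ requires $\exp(cn/R^2)$ kernels, and this bound is sharp.
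\end{abstract}

\section{Introduction}
A two layer neural network can be viewed as a kernel method which also selects its kernel. Every distribution $\pi$ of the hidden weights defines a Reproducing Kernel Hilbert space (RKHS) $\cL^2(\pi)$, and the Barron space is the union of all these spaces \cite{emw}. Spek, Heeringa, Schwenninger and Brune \cite{spek} extended this to every integral Reproducing Kernel Banach space (RKBS) and every exponent $p$:
\begin{equation}\label{eq:union}
\F(X,\Omega)=\bigcup_{\pi\in\mathcal P(\Omega)}\cL^p(\pi).
\end{equation}
This infinite union is highly redundant, as any countably many of its members lie inside a single member. This raises the question of \emph{how many of them are actually needed}.

In this paper, we answer the question for all integral RKBSs of \cite{spek}. One might expect that a separable space needs only countably many members, or else that every infinite dimensional space needs continuum many. The first guess is false and the second is undecidable. For $p>1$, every separable infinite dimensional space needs exactly the same number of members, namely the least number $\cofN$ of null sets of $\R$ such that every null set lies in one of them. The proof uses the dual networks of \cite{spek} to read off, from a distribution $\pi$, short lists of guesses for the functions in $\cL^p(\pi)$.

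For neural networks, one could try to do better with RKHSs that do not come from a weight distribution. We show that, with two or more inputs, this cannot bring the number below $\cofN$ for any non-affine activation function. The number is $\cofN$ for $\tanh$, the sigmoid, softplus, GELU and ELU, and it is the continuum for ReLU. With one input, an activation function can be designed for which a single RKHS suffices.

The question also has a finite version. On $n$ data points one kernel represents all functions, but it may inflate the norm by a factor $\sqrt n$. We show that reducing this factor to $R$ takes exponentially many kernels in $n/R^2$, whatever the features are.

\subsection{Research Context}
Spaces of networks parameterised by measures were studied in \cite{bach,bartolucci}, and versions of \eqref{eq:union} appear in \cite{emw,spek,clw}. The closest earlier result is due to E and Wojtowytsch \cite{ewmulti,ewrep}. They observed that the ReLU Barron space is neither separable nor reflexive, so that no single $\cL^1(\pi)$ exhausts it. Our non-separable case develops that observation. It gives no information on separable spaces, where a single $\cL^1(\pi)$ does suffice. To our knowledge, the size of the union has not been determined before.

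The gap between networks and one fixed kernel or linear method is quantified in \cite{ewwidth,wulong,siegelxu}, and selection from a finite library of linear spaces goes back to Temlyakov \cite{temlyakov}. The opposite inclusion, of an RKBS into a larger RKHS, is studied in \cite{steinwart}. In finite dimension, optimising $\pi$ for one function is Elfving's design problem \cite{elfving}, and the best single $\pi$ for all functions is given by the theorems of John and of Kiefer and Wolfowitz \cite{john,kw}. Our finite result covers the range between these two.

The set theory that we need is Bartoszy\'nski's combinatorial description of the null ideal \cite{bart}, which already involves the order structure of $\ell^1$. Our contribution is to find this structure in every separable integral RKBS of infinite dimension, where no order is available. An independence result of a different kind in learning theory is due to Ben-David et al.\ \cite{bendavid}.

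\subsection{Overview}
In Section~\ref{sec:numbers}, we define the numbers to be computed and recall the required set theory.

In Section~\ref{sec:rkbs}, we compute them for all integral RKBSs (Theorem~\ref{thm:main}).

In Section~\ref{sec:barron}, we turn to Barron spaces and allow arbitrary RKHSs (Theorems~\ref{thm:barron} and~\ref{thm:one}).

In Section~\ref{sec:finite}, we treat finite data (Theorems~\ref{thm:finite} and~\ref{thm:sharp}).

\subsection{Notation}
Let $X\subseteq\R^d$ and $\Omega\subseteq\R^D$ be closed, and let $\varphi:X\times\Omega\to\R$ be bounded and continuous. We write $\varphi_w=\varphi(\cdot,w)$. The standing assumption of \cite{spek} is $\varphi\in C_0(X\times\Omega)$. We state it where we use it, since it fails for the Barron spaces of some common activation functions, such as softplus. Finite signed Borel measures are denoted by $\mathcal M$, probability measures by $\mathcal P$, and $\N=\{1,2,\dots\}$. Set
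\[
(A\mu)(x)=\int_\Omega\varphi(x,w)\,d\mu(w),\qquad (A^*\rho)(w)=\int_X\varphi(x,w)\,d\rho(x).
\]
The integral RKBS $\F=\F(X,\Omega)=A\mathcal M(\Omega)$ is a Banach space of continuous functions with norm $\|f\|=\inf_{f=A\mu}|\mu|(\Omega)$. The space of dual networks $\G=A^*\mathcal M(X)$ carries the supremum norm, and need not be complete. By Fubini's theorem, the pairing
\[
\langle f,g\rangle=\int_X f\,d\rho=\int_\Omega g\,d\mu\qquad(f=A\mu,\ g=A^*\rho)
\]
is well-defined. As $g(w)=\langle\varphi_w,g\rangle$ and $\|\varphi_w\|\le1$, it embeds $\G$ isometrically into $\F^*$. The space $\G$ separates the points of $\F$. If $\varphi\in C_0$, then $\G\subseteq C_0(\Omega)$ is separable and $\F\cong\G^*$ \cite[Section 4.1]{spek}.

For $\pi\in\mathcal P(\Omega)$ and $1\le p\le\infty$, the space $\cL^p(\pi)$ consists of the functions $A(h\,d\pi)$ with $h\in L^p(\pi)$, normed by the infimum of $\|h\|_{L^p(\pi)}$. The norm is $\infty$ outside the space. With $\frac1p+\frac1q=1$, H\"older's inequality gives
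\begin{equation}\label{eq:holder}
|\langle f,g\rangle|\le\|f\|_{\cL^p(\pi)}\|g\|_{L^q(\pi)}\qquad(f\in\cL^p(\pi),\ g\in\G).
\end{equation}

\section{Sizes of Unions}\label{sec:numbers}
In this section, we make the question precise and collect the tools which do not depend on $\varphi$.

\subsection{Definition of the Kernel Numbers}
\begin{definition}
Let $\kappa_p$ be the least cardinality of a set $\Pi\subseteq\mathcal P(\Omega)$ such that $\F=\bigcup_{\pi\in\Pi}\cL^p(\pi)$ as sets. If $\kappa_p>1$, let $\alpha_p$ be the least cardinality of a subset of $\F$ which lies in no single $\cL^p(\pi)$. Define $\kappa_H$ and $\alpha_H$ in the same way, using all RKHSs on $X$ that are contained in $\F$.
\end{definition}

The spaces $\cL^p(\pi)$ decrease with $p$, so $\kappa_p$ is non-decreasing and $\alpha_p$ is non-increasing in $p$. Also $\kappa_H\le\kappa_2$ and $\alpha_H\ge\alpha_2$. Countably many non-zero functions $A\mu_k$ all lie in $\cL^\infty(\pi)$, where $\pi$ is proportional to $\sum_k2^{-k}|\mu_k|/|\mu_k|(\Omega)$. Hence every $\alpha$ is at least $\aleph_1$. As $\F$ has at most $\cont=2^{\aleph_0}$ elements, every $\kappa$ is at most $\cont$.

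By the closed graph theorem, every RKHS $\cH\subseteq\F$ embeds continuously. It is also separable, because its elements are continuous, so that the evaluations at a countable dense subset of $X$ span a dense subspace of $\cH^*$.

\subsection{The Null Ideal}
Let $\mathcal N$ be the family of Lebesgue null subsets of $\R$. Then $\cofN$ is the least size of a subfamily such that every null set is contained in one of its members, and $\addN$ is the least size of a subfamily whose union is not null. One has $\aleph_1\le\addN\le\cofN\le\cont$. If ZFC is consistent, then it is consistent with each of
\begin{equation}\label{eq:models}
\addN=\cofN=\aleph_1<\cont\qquad\text{and}\qquad\aleph_1<\addN=\cofN=\cont.
\end{equation}
The first holds in the Sacks model and the second under Martin's axiom with $\cont>\aleph_1$ \cite{bj}.

Fix a function $h:\N\to\N$ which tends to infinity. A \emph{slalom} of width $h$ is a sequence of sets $S(n)\subseteq\N$ with $|S(n)|\le h(n)$. It \emph{captures} $z\in\N^\N$ if $z(n)\in S(n)$ for all large $n$. A strictly positive sequence $b\in\ell^1$ \emph{dominates} $a\in\ell^1$ if $|a_k|\le b_k$ for all large $k$.

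\begin{theorem}[{\cite{bart}; see \cite[Section 2.3]{bj} and \cite[Sections 522 and 524]{fremlin}}]\label{thm:bart}
The least number of slaloms of width $h$ needed to capture all elements of $\N^\N$ is $\cofN$, and so is the least number of sequences needed to dominate all elements of $\ell^1$. The least size of a subset of $\N^\N$ which no single slalom captures is $\addN$, and so is the least size of a subset of $\ell^1$ which no single sequence dominates.
\end{theorem}

\subsection{Non-Separable Spaces}
We call a set \emph{separated} if the distances between its distinct elements have a positive lower bound. The first part of the next lemma is a classical argument, cf.\ \cite{stegall}.

\begin{lemma}\label{lem:cantor}
(i) A bounded weak$^*$ compact subset $K$ of the dual of a separable normed space is either norm separable or contains a separated set of size $\cont$.

(ii) If $\F$ contains a separated set of size $\cont$, then $\kappa_H=\kappa_p=\cont$ and $\alpha_H=\alpha_p=\aleph_1$ for all $1\le p\le\infty$.
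\end{lemma}
\textit{Proof.} (i) If $K$ is not norm separable, it has an uncountable subset $E$ whose mutual distances exceed some $\varepsilon>0$. The weak$^*$ topology of $K$ has a countable base. After discarding countably many points, we may therefore assume that every open set $U$ which meets $E$ contains uncountably many points of $E$. Take two of them, $y$ and $y'$, and a unit vector $g$ with $\langle y-y',g\rangle>\varepsilon$. This inequality persists near $y$ and $y'$. Hence there are two open sets which meet $E$, and whose closures lie in $U$ and have norm distance at least $\varepsilon$. Iterating gives a binary tree of such sets. By compactness each branch has a non-empty intersection, and we choose one point from each.

(ii) Each $\cL^p(\pi)$ lies in a continuous image of the separable space $L^1(\pi)$. So these spaces, and all RKHSs in $\F$, are separable subsets of $\F$. Each contains only countably many points of a separated set. \qed

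\section{Kernel Numbers of Integral RKBS}\label{sec:rkbs}
In this section, we compute $\kappa_p$ and $\alpha_p$. We first construct dual networks of which only a few can be large with respect to any given $\pi$. We then use them to turn weight distributions into slaloms.

\subsection{A Biorthogonal System of Networks and Dual Networks}
The construction combines Mazur's method for basic sequences with Dvoretzky's theorem \cite{dvoretzky}. We use the latter in the following form: for each $m$, every infinite dimensional normed space contains $g_1,\dots,g_m$ with
\begin{equation}\label{eq:dvoretzky}
\tfrac12\|a\|_2\le\Big\|\sum_{j=1}^ma_jg_j\Big\|\le\|a\|_2\qquad\text{for all }a\in\R^m.
\end{equation}

\begin{lemma}\label{lem:system}
Let $\F$ be separable and infinite dimensional. Then there are $f_{m,j}\in\F$ and $g_{m,j}\in\G$, for $m\in\N$ and $1\le j\le m$, such that
\begin{enumerate}
\item[(i)] $\|f_{m,j}\|\le7$, and $\langle f_{m,j},g_{m',j'}\rangle$ is $1$ if $(m,j)=(m',j')$ and $0$ otherwise;
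\item[(ii)] for every $w\in\Omega$, the sum $\sum_{j=1}^m g_{m,j}(w)^2$ is at most $1$ and tends to $0$ as $m\to\infty$.
\end{enumerate}
\end{lemma}
\textit{Proof.} Let $(u_k)$ be dense in $\F$. We proceed by induction on $m$. Let $V$ be the span of the dual networks chosen before step $m$. As $V$ is finite dimensional, there is a finite subset $Z$ of the unit ball of $\F$ with $\max_{u\in Z}|\langle u,g\rangle|\ge\frac12\|g\|$ for all $g\in V$.

Consider the elements of $\G$ which annihilate $Z$, the functions $u_1,\dots,u_m$ and all earlier $f_{m',j}$. They form a subspace of finite codimension. Since $\G$ separates the points of $\F$, this subspace is infinite dimensional. Choose $g_{m,1},\dots,g_{m,m}$ in it satisfying \eqref{eq:dvoretzky}.

Let $g\in V$ and $g'=\sum_ja_jg_{m,j}$. Testing against $Z$ gives $\|g\|\le2\|g+g'\|$, and hence
\[
|a_j|\le2\|g'\|\le6\|g+g'\|.
\]
So $g+g'\mapsto a_j$ is a well-defined functional of norm at most $6$ on a finite dimensional subspace of $\F^*$. By Helly's lemma it is the pairing with some $f_{m,j}\in\F$ of norm at most $7$. This gives (i). For (ii), we use that the $g_{m,j}$ annihilate $u_1,\dots,u_m$:
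\[
\Big(\sum_jg_{m,j}(w)^2\Big)^{1/2}=\sup_{\|a\|_2\le1}\Big\langle\varphi_w,\sum_ja_jg_{m,j}\Big\rangle\le\min\Big\{1,\ \min_{k\le m}\|\varphi_w-u_k\|\Big\}.
\]
The right-hand side tends to $0$ by density. \qed

\subsection{The Size of the Union}
\begin{theorem}\label{thm:main}
Let $1<p\le\infty$.
\begin{enumerate}
\item[(a)] If $\F$ is finite dimensional, then $\kappa_1=\kappa_p=1$.
\item[(b)] If $\F$ is separable and infinite dimensional, then $\kappa_1=1$, whereas
\[
\kappa_p=\cofN\qquad\text{and}\qquad\alpha_p=\addN.
\]
\item[(c)] If $\F$ is non-separable and $\varphi\in C_0(X\times\Omega)$, then $\kappa_1=\kappa_p=\cont$ and $\alpha_1=\alpha_p=\aleph_1$.
\end{enumerate}
\end{theorem}
\textit{Proof.} In (a), some $\cL^\infty(\pi)$ contains a basis of $\F$. Part (c) follows from Lemma~\ref{lem:cantor}, applied to the unit ball of $\F\cong\G^*$. We prove (b) by constructing weight distributions from summable sequences, and conversely slaloms from pairs of weight distributions.

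Let $(u_k)$ be dense in the open unit ball of $\F$, and write $u_k=A\mu_k$ with $|\mu_k|(\Omega)\le1$. By successive approximation, every $f\in\F$ has the form $\sum_ka_ku_k$ with $a\in\ell^1$. Then $f=A\mu$ for $\mu=\sum_ka_k\mu_k$. Given a strictly positive $b\in\ell^1$, let $\pi_b\in\mathcal P(\Omega)$ be proportional to $\sum_kb_k|\mu_k|$. We always have $\mu\ll\pi_b$, so $\kappa_1=1$. If $b$ dominates $a$, then $\sup_k|a_k|/b_k<\infty$. In that case $d\mu/d\pi_b$ is bounded and $f\in\cL^\infty(\pi_b)$. By Theorem~\ref{thm:bart},
\[
\kappa_\infty\le\cofN\qquad\text{and}\qquad\alpha_\infty\ge\addN.
\]

By monotonicity, it suffices to prove the converse inequalities for $1<p\le2$, that is, for $2\le q<\infty$. Take the system of Lemma~\ref{lem:system}. For $\pi\in\mathcal P(\Omega)$,
\begin{equation}\label{eq:spi}
s_\pi(m):=\sum_{j=1}^m\|g_{m,j}\|_{L^q(\pi)}^q\le\int_\Omega\sum_{j=1}^mg_{m,j}^2\,d\pi\le1,
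\end{equation}
and $s_\pi(m)\to0$ by dominated convergence. Choose a strictly increasing $y_\pi\in\N^\N$ such that $s_\pi(m)<4^{-nq}$ whenever $m>y_\pi(n)$. For any strictly increasing $y\in\N^\N$, define
\[
S_{y,\pi}(n):=\big\{j\le y(n)\ \big|\ \|g_{y(n),j}\|_{L^q(\pi)}\ge4^{-n}\big\}.
\]
By \eqref{eq:spi}, this is a slalom of width $h(n)=\lceil4^{nq}\rceil$, which depends on neither $y$ nor $\pi$.

For $y$ strictly increasing and $z\in\N^\N$ with $z\le y$, define the network
\[
F_{y,z}:=\sum_{n=1}^\infty2^{-n}f_{y(n),z(n)}\in\F.
\]
Suppose that $F_{y,z}\in\cL^p(\pi)$. Its pairing with $g_{y(n),z(n)}$ is $2^{-n}$, so \eqref{eq:holder} gives $\|g_{y(n),z(n)}\|_{L^q(\pi)}\ge4^{-n}$ for all large $n$. Therefore
\begin{equation}\label{eq:decode}
F_{y,z}\in\cL^p(\pi)\quad\Longrightarrow\quad y(n)\le y_\pi(n)\ \text{ and }\ z(n)\in S_{y,\pi}(n)\ \text{ for all large }n.
\end{equation}

Now let $\F=\bigcup_{\pi\in\Pi}\cL^p(\pi)$ and let $z\in\N^\N$ be arbitrary. Choose a strictly increasing $y\ge z$ and a $\pi\in\Pi$ with $F_{y,z}\in\cL^p(\pi)$. By the first conclusion of \eqref{eq:decode}, $z':=\min\{z,y_\pi\}$ differs from $z$ in finitely many places. Next, choose $\tau\in\Pi$ with $F_{y_\pi,z'}\in\cL^p(\tau)$. By the second conclusion, $S_{y_\pi,\tau}$ captures $z'$ and hence $z$. So the slaloms $S_{y_\pi,\tau}$ with $\pi,\tau\in\Pi$ capture all of $\N^\N$. Theorem~\ref{thm:bart} gives $|\Pi\times\Pi|\ge\cofN$, and thus $|\Pi|\ge\cofN$.

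Finally, let $z$ range over a set of size less than $\alpha_p$. Then one $\pi\in\mathcal P(\Omega)$, and subsequently one $\tau\in\mathcal P(\Omega)$, can be used for all these $z$. So a single slalom captures the set, which proves $\alpha_p\le\addN$. \qed

\section{Barron Spaces as Unions of Arbitrary RKHS}\label{sec:barron}
In this section, $X$ is compact with non-empty interior. An \emph{activation function} is a continuous, non-affine $\sigma:\R\to\R$ with $|\sigma(y)|\le C(1+|y|)$. In particular, it is not a polynomial. Following \cite[Section 2.4]{spek}, the Barron space $\B$ is the integral RKBS with
\[
\Omega=\R^d\times\R,\qquad\varphi(x,(v,b))=\frac{\sigma(v^Tx+b)}{1+|v|+|b|}.
\]
Changing the norm of $v$ or translating $X$ changes the denominator by a factor which is bounded above and below. This does not affect the kernel numbers. So we take $|v|$ to be the Euclidean norm and assume that $0$ is an interior point of $X$.

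\subsection{Separating Directions}
An arbitrary RKHS does not satisfy \eqref{eq:holder}, so we need a stronger system than that of Lemma~\ref{lem:system}. We obtain it from directional derivatives, a standard tool for ridge functions \cite{pinkus}.

\begin{lemma}\label{lem:l1}
Let $d\ge2$. For every activation function $\sigma$, there is a bounded linear map $P:\B\to\ell^1$ which has a bounded linear right inverse.
\end{lemma}
\textit{Proof.} We construct dual networks which concentrate on disjoint sets of directions. Let $m\in\N$, and let $\chi$ be a smooth radial function supported in a ball around $0$ inside $X$. The function
\[
G_m(t,b):=\frac1{1+t+|b|}\int\sigma(tx_1+b)\,\partial_1^m\chi(x)\,dx\qquad(t\ge0,\ b\in\R)
\]
is bounded. It is non-zero for some $\chi$. Otherwise, taking $t=1$ and letting $\chi$ run through an approximate identity would give $\sigma^{(m)}=0$ as a distribution. We fix such a $\chi=\chi_m$, scaled so that $\sup G_m=\sup|G_m|=1$.

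For unit vectors $\theta,\omega$ and the data measure $d\rho=(\theta^T\nabla)^m\chi_m\,dx$, we have
\[
(A^*\rho)(t\omega,b)=(\theta^T\omega)^m\,G_m(t,b).
\]
Indeed, write $\theta=(\theta^T\omega)\omega+\theta'$ with $\theta'\perp\omega$. Every term containing a derivative along $\theta'$ integrates to zero against a function of $\omega^Tx$. The remaining term is computed by rotating $\omega$ to the first coordinate axis.

As $d\ge2$, there are unit vectors $\theta_j$ and pairwise disjoint open subsets $U_j\supseteq\{\theta_j,-\theta_j\}$ of the sphere, for $j\in\N$. Choose $m_j$ such that $|\theta_j^T\omega|^{m_j}\le2^{-j-2}$ for $\omega\notin U_j$. Let $g_j\in\G$ be given by
\[
g_j(t\omega,b)=(\theta_j^T\omega)^{m_j}G_{m_j}(t,b).
\]
Then $\sum_j|g_j|\le\frac54$ on $\Omega$, so $Pf:=(\langle f,g_j\rangle)_j$ is bounded from $\B$ to $\ell^1$.

Choose $w_j=(t_j\theta_j,b_j)$ with $g_j(w_j)\ge\frac34$, and define $J:\ell^1\to\B$ by $Ja=\sum_ja_j\varphi_{w_j}$. Since $\sum_{i\ne j}|g_i(w_j)|\le\frac14$, we get $\|PJ-I\|\le\frac12$. Hence $J(PJ)^{-1}$ is a right inverse of $P$. \qed

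\subsection{Separability}
Next, we show that local smoothness of $\sigma$ makes $\B$ separable. The representation in the proof is the ridgelet formula, in the distributional form of Sonoda and Murata \cite{sonoda}. We write $H^s$ for the $L^2$ Sobolev spaces.

\begin{lemma}\label{lem:sep}
If the activation function $\sigma$ lies in $H^s_{\mathrm{loc}}(\R)$ for some $s>2$, then $\B$ is separable.
\end{lemma}
\textit{Proof.} Let $I=(-L,L)$ with $L>\max_X|x|$. We first show that
\begin{equation}\label{eq:ridge}
\|x\mapsto u(\theta^Tx)\|_{\B}\le C\|u\|_{H^s(I)}\qquad(u\in H^s(I),\ |\theta|=1),
\end{equation}
and then approximate each neuron by polynomials.

By extension and density, it suffices to bound the left-hand side by $C\|u\|_{H^s(\R)}$ for smooth $u$ supported in a fixed compact interval. Write $\hat u(\xi)=\int u(t)e^{-it\xi}dt$. As $\sigma$ is not a polynomial, the tempered distribution $\hat\sigma$ is not supported in $\{0\}$. So there is an $\eta\in C_c^\infty(\R\setminus\{0\})$ with $\langle\hat\sigma,\eta(\xi)/|\xi|\rangle\ne0$. Put
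\[
a(v,b):=\int_\R\hat u(v\xi)\eta(\xi)e^{-ib\xi}\,d\xi\qquad(v,b\in\R).
\]
Let $\lambda=1+|v|$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\int|a(v,b)|(\lambda+|b|)\,db\le C\lambda^{-1/2}\big\|(\lambda^2+b^2)a(v,b)\big\|_{L^2(db)}\le C\lambda^{3/2}\sum_{k=0}^2\big\|\hat u^{(k)}(v\,\cdot)\big\|_{L^2(\operatorname{supp}\eta)}.
\]
Since $s>2$, the function $\lambda^{3/2-s}$ is square integrable in $v$. Moreover, $|\xi|$ is bounded above and below on $\operatorname{supp}\eta$. A second application of Cauchy--Schwarz therefore yields
\[
\iint|a(v,b)|(1+|v|+|b|)\,db\,dv\le C\sum_{k=0}^2\|t^ku\|_{H^s(\R)}\le C\|u\|_{H^s(\R)}.
\]
By the definition of $\hat\sigma$,
\[
\int a(v,b)\sigma(vt+b)\,db=\big\langle\hat\sigma,\ \hat u(v\xi)e^{ivt\xi}\eta(\xi)\big\rangle.
\]
The test function on the right and all its $\xi$-derivatives decay rapidly in $v$, so we may integrate over $v$ inside the pairing. By Fourier inversion, the result is $cu(t)$, where $c$ is a non-zero multiple of $\langle\hat\sigma,\eta(\xi)/|\xi|\rangle$. Dividing by $c$, taking real parts and substituting $t=\theta^Tx$ proves \eqref{eq:ridge}.

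For $w=(v,b)\in\Omega$, write $\varphi_w(x)=u_w(\theta_w^Tx)$, where $u_w(t)=\sigma(|v|t+b)/(1+|v|+|b|)$ and $\theta_w=v/|v|$. If $v=0$, let $\theta_w$ be a fixed unit vector. By assumption $u_w\in H^s(I)$. The map $w\mapsto u_w$ is weakly Borel, as point evaluations span a dense subspace of the dual of $H^s(I)$. Let $Q_k$ be the orthogonal projection of $H^s(I)$ onto the polynomials of degree at most $k$. Then $\Phi_k(w):=(Q_ku_w)(\theta_w^T\,\cdot)$ is a Borel map into a finite dimensional space of polynomials in $\B$. By \eqref{eq:ridge}, $\Phi_k(w)\to\varphi_w$ in $\B$ for each $w$.

Hence $w\mapsto\varphi_w$ is bounded and strongly measurable, with values in the closure of the polynomials in $\B$. Every $A\mu$ equals the Bochner integral $\int\varphi_w\,d\mu(w)$, so it lies in this separable subspace. \qed

\subsection{Two or More Inputs}
\begin{theorem}\label{thm:barron}
Let $d\ge2$ and $1<p\le\infty$. For every activation function $\sigma$, the Barron space $\B$ is not a union of fewer than $\cofN$ RKHSs. Moreover:
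\begin{enumerate}
\item[(a)] If $\sigma\in H^s_{\mathrm{loc}}(\R)$ for some $s>2$, then $\kappa_H=\kappa_p=\cofN$ and $\alpha_H=\alpha_p=\addN$.
\item[(b)] If $\sigma$ is Lipschitz but not $C^1$, then $\kappa_H=\kappa_p=\cont$ and $\alpha_H=\alpha_p=\aleph_1$.
\end{enumerate}
\end{theorem}
\textit{Proof.} We first assign a slalom to every RKHS $\cH\subseteq\B$. Take $P$ from Lemma~\ref{lem:l1} and index the unit vectors $e_{n,j}$ of $\ell^1$ by $\N\times\N$. The restriction $P|_{\cH}$ is bounded, so $(Pf)_{n,j}=\langle f,k_{n,j}\rangle_{\cH}$ for certain $k_{n,j}\in\cH$. Every finite sum $\sum\pm k_{n,j}$ has norm at most $\|P|_{\cH}\|$. Averaging the squared norm over the signs gives $\sum_{n,j}\|k_{n,j}\|_{\cH}^2<\infty$. Hence
\[
S_{\cH}(n):=\{j\mid\|k_{n,j}\|_{\cH}\ge4^{-n}\}
\]
has at most $16^n$ elements for all but finitely many $n$. For the exceptional $n$ we replace it by the empty set.

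For $z\in\N^\N$, let $f_z$ be the image of $\sum_n2^{-n}e_{n,z(n)}$ under the right inverse of $P$. If $f_z\in\cH$, then $2^{-n}\le\|f_z\|_{\cH}\|k_{n,z(n)}\|_{\cH}$ for all $n$, so $S_{\cH}$ captures $z$. By Theorem~\ref{thm:bart}, $\kappa_H\ge\cofN$ and $\alpha_H\le\addN$.

In case (a), $\B$ is infinite dimensional by Lemma~\ref{lem:l1} and separable by Lemma~\ref{lem:sep}. The claim follows from Theorem~\ref{thm:main}(b), together with $\kappa_H\le\kappa_2$ and $\alpha_H\ge\alpha_2$.

In case (b), there is a $y_0$ such that $\sigma$ is $C^1$ in no neighbourhood of $y_0$. Choose $r>0$ such that $X$ contains the ball of radius $2r$ around $0$. As $\sigma$ is Lipschitz, restricting to the first coordinate axis and differentiating defines a bounded map $T:\B\to L^\infty(-2r,2r)$. For $|t|\le r$, let $f_t(x)=\sigma(x_1+y_0+t)$. Then $Tf_t=\sigma'(\cdot+y_0+t)$ is bounded and weak$^*$ continuous in $t$, so $K=\{Tf_t\mid|t|\le r\}$ is weak$^*$ compact.

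Suppose that $K$ is norm separable and let $\varepsilon>0$. Countably many closed balls of radius $\varepsilon$ cover $K$, and their preimages in $[-r,r]$ are closed. By Baire's theorem, one of the preimages contains an interval. It follows that
\[
\|\sigma'(\cdot+\delta)-\sigma'\|_{L^\infty(y_0-r,\,y_0+r)}\le2\varepsilon\qquad\text{for all small }|\delta|.
\]
As $\varepsilon$ is arbitrary, the mollifications of $\sigma'$ converge uniformly near $y_0$, which contradicts the choice of $y_0$. By Lemma~\ref{lem:cantor}(i), $K$ contains a separated set of size $\cont$. The corresponding $f_t$ are separated in $\B$, and Lemma~\ref{lem:cantor}(ii) applies. \qed

Case (a) contains $\tanh$, the sigmoid, softplus, GELU, SiLU, ELU and the sine. Case (b) contains ReLU, leaky ReLU and the hard $\tanh$. Every Lipschitz, piecewise $C^3$ activation function falls under one of the two, according to whether it is $C^1$ or not. Combining the theorem with \eqref{eq:models} gives the following.

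\begin{corollary}\label{cor:zfc}
Let $X=[0,1]^d$ with $d\ge2$ and let $\sigma=\tanh$. If ZFC is consistent, it neither proves nor refutes either of these statements:
\begin{enumerate}
\item[(i)] $\B$ is a union of fewer than $\cont$ RKHSs.
\item[(ii)] Any $\aleph_1$ functions in $\B$ lie in a common RKHS contained in $\B$.
\end{enumerate}
For ReLU, both statements are false in ZFC.
\end{corollary}

\begin{remark}\label{rem:prior}
Choose each $z(n)$ independently and uniformly from $\{1,\dots,32^n\}$. A slalom of width $16^n$ captures $z$ with probability zero. So, for $d\ge2$ and any activation function, $f_z$ is a random network of bounded Barron norm which belongs to each given RKHS in $\B$ with probability zero.
\end{remark}

\subsection{One Input}
The assumption $d\ge2$ cannot be dropped. To show this, we store a dense sequence of functions inside the activation function, an idea due to Maiorov and Pinkus \cite{maiorov}. The pieces have to be placed so that every neuron, after normalisation, stays bounded in the target norm.

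\begin{theorem}\label{thm:one}
Let $X=[0,1]$. There is an activation function $\sigma\in C^\infty(\R)$ with $\B=H^1(0,1)$. For this space $\kappa_H=1$, while $\kappa_p=\cofN$ for all $p>1$.
\end{theorem}
\textit{Proof.} Let $(u_n)\subseteq C_c^\infty(-1,2)$ be a dense sequence in the unit ball of $H_0^1(-1,2)$, and define
\[
\sigma(y):=\sum_{n=1}^\infty5^n\,u_n(5^{-n}y-2).
\]
The $n$-th term is supported in $(5^n,4\cdot5^n)$, and these intervals are disjoint. So $\sigma$ is smooth and non-affine, $|\sigma(y)|\le C|y|$, and $\int_{-T}^T|\sigma'|^2\le\sum_{5^n<T}5^n\le2T$ for all $T>0$. Consequently,
\[
\int_0^1\Big|\frac d{dx}\sigma(vx+b)\Big|^2dx\le2|v|(|v|+|b|).
\]
Thus the $\varphi_w$ are uniformly bounded in $H^1(0,1)$, and $\B\subseteq H^1(0,1)$ by Minkowski's inequality.

Conversely, $\sigma(5^nx+2\cdot5^n)=5^nu_n(x)$ on $[0,1]$, so $\|u_n\|_{\B}\le4$. Every element of $H^1(0,1)$ extends to an element of $H^1_0(-1,2)$, which can be written as $\sum_na_nu_n$ with $a\in\ell^1$. Hence it lies in $\B$. The value of $\kappa_p$ follows from Theorem~\ref{thm:main}(b). \qed

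\section{Kernel Numbers with Finite Data}\label{sec:finite}
In this section, $\varphi\in C_0(X\times\Omega)$ and $\dim\F=n<\infty$. This is the case when $X$ consists of $n$ points which the model can interpolate. As one kernel now covers $\F$, we also take the norm into account. For $R\ge1$, let $N(R)$ be the least number of measures $\pi_1,\dots,\pi_N$ such that
\[
\min_{i\le N}\|f\|_{\cL^2(\pi_i)}\le R\|f\|\qquad\text{for all }f\in\F,
\]
with $N(R)=\infty$ if no finite family suffices.

\subsection{A Universal Lower Bound}
The unit ball of $\F$ is the convex hull of the compact set $\{\pm\varphi_w\mid w\in\Omega\}\cup\{0\}$. Let $|\cdot|$ be the Euclidean norm on $\F$ whose unit ball is the ellipsoid of least volume containing it. Put $\Sigma_\pi=\int\varphi_w\otimes\varphi_w\,d\pi(w)$. John's theorem \cite{john,kw} gives a finitely supported $\pi_*\in\mathcal P(\Omega)$ with $\Sigma_{\pi_*}=I/n$.

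The unit ball of $\cL^2(\pi)$ is the image of the Euclidean unit ball under $\Sigma_\pi^{1/2}$. If $\Sigma_\pi$ has eigenvalues $\lambda_i$ and orthonormal eigenvectors $e_i$, we thus have
\begin{equation}\label{eq:spectral}
\|f\|_{\cL^2(\pi)}^2=\sum_{i=1}^n\frac{(f\cdot e_i)^2}{\lambda_i},\qquad\sum_{i=1}^n\lambda_i=\int|\varphi_w|^2d\pi\le1,
\end{equation}
with the convention $0/0=0$. In particular $\|f\|_{\cL^2(\pi_*)}=\sqrt n\,|f|\le\sqrt n\,\|f\|$, so $N(R)=1$ for $R\ge\sqrt n$.

\begin{theorem}\label{thm:finite}
There is an absolute constant $c>0$ such that every $n$-dimensional integral RKBS satisfies
\[
N(R)\ge\exp(cn/R^2)\qquad\text{for }1\le R<\sqrt n.
\]
\end{theorem}
\textit{Proof.} By \eqref{eq:spectral}, every $\pi$ satisfies $\int\|\varphi_w\|^2_{\cL^2(\pi)}d\pi_*=\frac1n\sum_i\lambda_i^{-1}\ge n$. Hence $N(R)\ge2$. It therefore suffices to prove $N(R)\ge\frac12e^{M/60}$ when $M:=\lfloor n/(10^4R^2)\rfloor\ge1$.

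Take independent $w_1,\dots,w_M$ with law $\pi_*$ and, independently, $t_1,\dots,t_M$ uniform on $[-1,1]$. The random network $f=\frac1M\sum_jt_j\varphi_{w_j}$ has $\|f\|\le1$. By the union bound, it is enough to show that, for each fixed $\pi$,
\begin{equation}\label{eq:smallball}
\mathbb P\big(\|f\|_{\cL^2(\pi)}\le R\big)\le2e^{-M/60}.
\end{equation}
Let $Q$ be the orthogonal projection onto the span of the $e_i$ with $\lambda_i\le2/n$. Its rank is at least $n/2$. Put $Y_j=Q\varphi_{w_j}$. By \eqref{eq:spectral}, the event in \eqref{eq:smallball} implies
\begin{equation}\label{eq:ball}
\Big|\sum_jt_jY_j\Big|^2\le\frac{2R^2M^2}n\le\frac M{5000}.
\end{equation}

Let $\Delta_j\le1$ be the distance from $Y_j$ to the span of $Y_1,\dots,Y_{j-1}$, and call $j$ \emph{good} if $\Delta_j^2\ge\frac18$. Since $\Sigma_{\pi_*}=I/n$, the expectation of $\Delta_j^2$ given $w_1,\dots,w_{j-1}$ is at least $(n/2-M)/n\ge\frac14$. So $j$ is good with conditional probability at least $\frac18$. The number $k$ of good indices thus satisfies $\mathbb E\,2^{-k}\le(15/16)^M$, and by Markov's inequality
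\[
\mathbb P(k<M/16)\le2^{M/16}e^{-M/16}\le e^{-M/60}.
\]

Now condition on all $w_j$ and on those $t_j$ for which $j$ is not good, and suppose that $k\ge M/16$. Then $\sum_jt_jY_j$ is uniform on a $k$-dimensional parallelepiped of volume at least $2^k8^{-k/2}=2^{-k/2}$. A $k$-dimensional ball of radius $r$ has volume at most $(18r^2/k)^{k/2}$. So the conditional probability of \eqref{eq:ball} is at most
\[
\Big(\frac{36M}{5000k}\Big)^{k/2}\le e^{-k}\le e^{-M/16}.
\]
Adding the two bounds gives \eqref{eq:smallball}. \qed

\subsection{Sharpness}
Finally, we show that this bound cannot be improved in general, and that ReLU networks come close to it on every data set.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that the following holds for $5\le R<\sqrt n$.
\begin{enumerate}
\item[(a)] If $X=\Omega=\{1,\dots,n\}$ and $\varphi$ is the identity matrix, then $\log N(R)\le Cn/R^2$.
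\item[(b)] If $X$ is any set of $n$ points in $\R^d$, $\Omega$ is the unit sphere of a norm on $\R^{d+1}$ and $\varphi(x,(v,b))=\max\{v^Tx+b,0\}$, then
\[
\frac{cn}{R^2}\le\log N(R)\le\frac{Cdn\log n}{R^2}.
\]
\end{enumerate}
\end{theorem}
\textit{Proof.} (a) Here $\|f\|=\sum_j|f(j)|$ and $\|f\|^2_{\cL^2(\pi)}=\sum_jf(j)^2/\pi(\{j\})$. Split $\Omega$ into $k\le5n/R^2$ blocks of size at most $R^2/2$. Given $f$ with $\|f\|=1$, let $m_i$ be the sum of $|f|$ over block $i$, and put $k_i=\lfloor km_i\rfloor+1$. Then $\sum_ik_i\le2k$. Let $\pi$ be uniform on each block, with block masses proportional to the $k_i$. Block $i$ has mass at least $m_i/2$, so $\|f\|_{\cL^2(\pi)}^2\le\sum_iR^2m_i=R^2$. There are at most $\binom{2k}k\le4^k$ possible tuples $(k_i)$.

(b) Choosing a direction which separates the data points gives a triangular system of $n$ neurons. So $\dim\F=n$, and the lower bound is Theorem~\ref{thm:finite}.

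Affine half-spaces cut out at most $(n+1)^{d+1}$ subsets of $X$. Once the set of active data points is fixed, $\varphi_w$ is linear in $w$. So the neurons lie in the Euclidean unit balls of at most $(n+1)^{d+1}$ subspaces of dimension at most $d+1$. By the usual volume bound, there is a set $W\subseteq\Omega$ with $|W|\le(3(n+1)\sqrt n)^{d+1}$ whose neurons approximate every neuron to within $n^{-1/2}$ in the norm $|\cdot|$.

Let $M=\lceil18n/R^2\rceil\le n$ and $\|f\|\le1$. We use Maurey's sampling argument \cite{pisier}. The function $f$ is the mean of a random signed neuron, and the average of $M$ independent copies has mean squared error at most $1/M$. After rounding to $W$, we obtain $w_1,\dots,w_M\in W$ and signs such that
\[
f=\frac1M\sum_{j=1}^M\pm\varphi_{w_j}+u,\qquad|u|\le M^{-1/2}+n^{-1/2}\le2M^{-1/2}.
\]
Let $\tau=\frac1M\sum_j\delta_{w_j}$. The first term has $\cL^2(\tau)$-norm at most $1$, and $\|u\|_{\cL^2(\pi_*)}\le2\sqrt{n/M}$. Replacing $\tau$ or $\pi_*$ by $\pi=\frac12(\tau+\pi_*)$ increases the norm by a factor of at most $\sqrt2$. Hence
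\[
\|f\|_{\cL^2(\pi)}\le\sqrt2\,\big(1+2\sqrt{n/M}\big)\le\sqrt{18n/M}\le R.
\]
At most $|W|^M$ different measures $\pi$ occur. \qed

\section{Conclusion and Discussion}
In this paper, we have determined the size of the infinite union which describes an integral RKBS. The union itself does not depend on $p$, but its size does: in a separable space of infinite dimension, it jumps from $1$ at $p=1$ to $\cofN$ for every $p>1$. The reason is visible on the dual side. A weight distribution can be large on only a few dual networks of a Euclidean system, so choosing a kernel amounts to choosing short lists of candidates. The trace bound in \eqref{eq:spectral} is the finite form of the same constraint.

The results also make precise the view of \cite{spek} that Barron spaces lie outside the RKHS framework. With two or more inputs this holds for every activation function, and Lemma~\ref{lem:l1} shows that these spaces are never reflexive. With one input it can fail. So the obstruction which all activation functions share comes from the freedom to choose directions.

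Only the comparison of $\cofN$ and $\addN$ with $\aleph_1$ and $\cont$ depends on the axioms of set theory. The consequences for learning do not. Remark~\ref{rem:prior} gives a distribution of tasks which every RKHS inside the Barron space misses almost surely. By Theorem~\ref{thm:finite}, a method which first selects a weight distribution, and then interpolates with a norm within a factor $R$ of the network norm, must in the worst case use at least a constant times $n/R^2$ bits of the labels for the selection alone.

Two questions remain open. For activation functions outside cases (a) and (b) of Theorem~\ref{thm:barron}, we have only shown that $\cofN\le\kappa_H\le\cont$, and an exact criterion in terms of $\sigma$ is missing. For ReLU networks on finite data, we do not know how much of the factor $d\log n$ in Theorem~\ref{thm:sharp} is necessary.

\end{document}
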